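# Convex signed metrics and the limits of decomposed quasiconvex optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** Decomposed quasiconvex optimization applies Newton's method to the optimal value of a subproblem whose objective is a signed metric. Answering a question of Cunis, we show that a continuous quasiconvex function $f$ has a convex signed metric exactly when it is semistrictly quasiconvex. Now let $f$ have a Lipschitz, nonvanishing gradient, and let feasible sets be compact and convex. Whether Newton's method has a given order in $(1,2]$ is then independent of the choice of smooth convex signed metric. The order is two, uniformly in the feasible set, exactly when some $e^{\lambda f}$ is convex on each compact convex set. For globally quasiconvex polynomials of even degree $d\ge4$, away from critical points, the worst-case order is $d/(d-1)$. With arbitrary convex signed metrics and arbitrary one-step updates, the supremum of the uniform orders that can be guaranteed is $d/(d-2)$, and it is not attained.

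**Keywords** Quasiconvex optimization · Signed metric · Newton's method · Convexifiability · Lower bounds

## 1 Introduction

Let $f:C\to\mathbb R$ be continuous and *quasiconvex* on a convex set $C\subset\mathbb R^n$, so that every set $S_f(t)=\{x\in C\mid f(x)\le t\}$ is convex. A *convex signed metric* for $f$ is a function $\psi:\mathbb R\times C\to\mathbb R$ that is convex in its second argument and satisfies

$$\operatorname{sgn}\psi(t,x)=\operatorname{sgn}(f(x)-t).\tag{1}$$

Condition (1) is the notion of a signed metric for $\operatorname{graph}S_f$ from Cunis [1], with interiors taken in $\mathbb R\times C$. The minimum of $f$ over a compact convex set $X$ is the unique root of $t\mapsto\min_X\psi(t,\cdot)$, and [1] computes this root by Newton's method. Superlinear or quadratic convergence is proved there if $\psi$ is smooth, $\nabla_t\psi\ne0$, and the minimizers depend on $t$ in a Lipschitz manner. Whether every quasiconvex function has a convex signed metric is left open [1, Sect. 4.1].

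These hypotheses concern $\psi$, which the user chooses. One might therefore hope to obtain fast convergence for any reasonable $f$ by choosing well. We determine how much this choice can achieve.

First, a convex signed metric exists if and only if $f$ is semistrictly quasiconvex (Theorem 4). Next, suppose that $f$ has a Lipschitz, nonvanishing gradient. Then all smooth convex signed metrics give Newton's method the same orders in $(1,2]$, and we characterize these orders in terms of $f$ and $X$ (Theorem 6). Quadratic convergence holds uniformly in $X$ exactly when an exponential of $f$ is convex on each compact convex set (Theorem 7). In that case a single convex program would have solved the problem.

For globally quasiconvex polynomials of even degree $d\ge4$, away from critical points, we obtain two sharp thresholds (Theorem 11). The first is $d/(d-1)$, for Newton's method with a smooth metric. The second is $d/(d-2)$, for the uniform order of any one-step update with any convex signed metric. In particular, there is a quartic for which no such scheme is uniformly quadratic. Our bounds do not cover methods that remember earlier iterates or change $\psi$ while they run.

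Section 2 fixes the setting and reviews earlier work, and Sect. 3 collects three estimates. Existence and Newton's method are treated in Sect. 4, and general updates in Sect. 5. Section 6 constructs the extremal examples.

## 2 Problem statement

Except in Theorem 4, the set $C$ is open. A *feasible set* is a nonempty compact convex set $X\subset C$. We write $t_\star=\min_Xf$ and $X_\star=\arg\min_Xf$, as well as

$$\vartheta(t)=\min_{x\in X}\psi(t,x),\qquad \Sigma(t)=\arg\min_{x\in X}\psi(t,x).\tag{2}$$

The minimum exists because $\psi(t,\cdot)$ is convex, hence continuous, on $C$. We call $\psi$ *admissible* if $\nabla_t\psi$ exists and is continuous on $\mathbb R\times C$. We call it *smooth* if it is differentiable with locally Lipschitz gradient, which is [1, Assumption 3] at every point.

**Assumption 1** The set $C$ is open and bounded. The function $f$ extends to an open convex set $C'\supset\operatorname{cl}C$ as a quasiconvex function with locally Lipschitz, nowhere vanishing gradient.

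This describes smooth problems whose constraints are active at the solution.

### 2.1 One-step rules

A *one-step rule* is an update $t_+=\Phi(t,x)$ with $x\in\Sigma(t)$. The map $\Phi$ may depend on $f$ and $\psi$ in any way, but not on $X$. Examples are Dinkelbach's rule $t_+=f(x)$ and the Newton step of [1, Eq. (8)],

$$t_+=t-\psi(t,x)/\nabla_t\psi(t,x).\tag{3}$$

**Definition 1** A rule has *order* $p>1$ on $X$ if there are $M,\delta>0$ such that $t_+$ is defined and

$$|t_+-t_\star|\le M|t-t_\star|^p\tag{4}$$

whenever $0<|t-t_\star|\le\delta$ and $x\in\Sigma(t)$. It has *uniform order* $p$ if, for each compact convex $B\subset C$, the same $M,\delta$ serve all feasible sets $X\subset B$.

### 2.2 Related work

*Parametric methods.* Root finding on a value function goes back to Dinkelbach [2] and earlier work in fractional programming. For one particular scheme with several ratios, Borde and Crouzeix [3] proved order $(1+\sqrt5)/2$ under regularity conditions and characterized quadratic convergence. For a single ratio and a sufficiently smooth value function, Chen, Zheng and Xia [4] reach average order $\sqrt5$ by using memory. Like [1], these works analyse a given subproblem. Our lower bounds range over all convex signed metrics of the stated regularity.

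*Convexifiability.* Fenchel [5] asked when an increasing transform of a quasiconvex function is convex; see [6, 7] for answers and [8] for exponential transforms. Theorem 7 characterizes the exponential case by a convergence rate. The classical obstruction to convexifiability is a family of nonparallel straight level curves. The proof of Theorem 10 exploits an approximate family of this kind at small scales.

## 3 Preliminaries

Assumption 1 holds throughout this section. The letters $B,B'$ denote compact convex subsets of $C$ with $B\subset\operatorname{int}B'$. We fix $s_0\in(0,1]$ such that $B'$ contains the closed $s_0$-neighbourhood of $B$, and we take $X\subset B$. For $p\in(1,2]$ we put

$$\alpha=p-1,\qquad q=p/(p-1).$$

Positive constants $c$ may change from line to line. They may depend on $f,\psi,p,B,B'$ and on constants in the hypotheses, but not otherwise on $X$ or on the points considered.

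We use the standard implication

$$f(z)<f(x)\ \Longrightarrow\ \langle\nabla f(x),z-x\rangle<0.\tag{5}$$

It holds wherever $\nabla f(x)\neq0$, because quasiconvexity gives the weak inequality for all points near $z$.

*Weights.* An admissible $\psi$ factors as

$$\psi(t,x)=W(t,x)(f(x)-t),\qquad W(t,x)=-\int_0^1\nabla_t\psi\big(t+s(f(x)-t),x\big)\,ds.\tag{6}$$

The function $W$ is continuous and nonnegative, and it is positive where $t\ne f(x)$. Put $w(x)=W(f(x),x)$ and $g=w\nabla f$.

**Lemma 1** *If $\psi$ is an admissible convex signed metric, then $w>0$ and, for all $x,z\in C$,*

$$w(x)\langle\nabla f(x),z-x\rangle\le W(f(x),z)\,(f(z)-f(x)).\tag{7}$$

*Proof* By (6), the convex function $\psi(f(x),\cdot)$ vanishes at $x$ and has gradient $g(x)$ there. This gives (7). If $w(x)=0$, then $\psi(f(x),\cdot)\ge0$. Thus $x$ minimizes $f$ on the open set $C$, contrary to $\nabla f(x)\ne0$. □

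If $\psi$ is smooth, then $W$ is locally Lipschitz. In that case, for every $\alpha\in(0,1]$,

$$|W(t,x)-w(x)|\le c\,|f(x)-t|^\alpha\quad\text{for $x\in B$ and $t$ in a bounded set.}\tag{8}$$

For admissible $\psi$, the identities $w=\|g\|/\|\nabla f\|$ and $\nabla f=g/w$ give, on $B$,

$$\begin{aligned}|w(y)-w(x)|&\le c\big(\|\nabla f(y)-\nabla f(x)\|+\|g(y)-g(x)\|\big),\\ \|\nabla f(y)-\nabla f(x)\|&\le c\big(|w(y)-w(x)|+\|g(y)-g(x)\|\big).\end{aligned}\tag{9}$$

If $y\in\Sigma(t)$ and $x_\star\in X_\star$, then $\psi(t,y)\le\psi(t,x_\star)$. Since $W$ is positive and continuous, it follows that

$$0\le f(y)-t_\star\le c\,|t-t_\star|\quad\text{for }|t-t_\star|\le1.\tag{10}$$

*Gradient estimates.* The next argument adapts the usual proof of cocoercivity for smooth convex functions [9, Theorem 2.1.5].

**Lemma 2** *Let $v:B'\to(0,\infty)$ be $\alpha$-Hölder, and suppose that for all $x,z\in B'$,*

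$$v(x)\langle\nabla f(x),z-x\rangle\le v(z)(f(z)-f(x))+c|f(z)-f(x)|^p.$$

*Then all $x,y\in B$ with $\langle\nabla f(x),y-x\rangle\ge0$ satisfy*

$$\|v(y)\nabla f(y)-v(x)\nabla f(x)\|\le c\,(f(y)-f(x))^{1/q}.$$

*Proof* By (5), $\Delta=f(y)-f(x)\ge0$. If $\Delta\ge s_0^p$, the claim follows from boundedness. Otherwise take $\Delta^{1/p}<s\le s_0$, a unit vector $e$, and $z=y+se$. Then $f(z)-f(x)=s\langle\nabla f(y),e\rangle+O(s^p)$ and $v(z)=v(y)+O(s^\alpha)$. The hypothesis yields

$$s\langle v(x)\nabla f(x),e\rangle\le s\langle v(y)\nabla f(y),e\rangle+cs^p.$$

Divide by $s$, maximize over $e$, and let $s\downarrow\Delta^{1/p}$. □

*Integrating the Newton estimate.* Since $X_\star$ is compact and convex, $w(X_\star)$ is an interval $[w_-,w_+]$.

**Lemma 3** *Let $\psi$ be an admissible convex signed metric, and let Newton's method have order $p$ on $X$ with constants $M,\delta$. Put $\delta'=\min\{1,\delta,(2M)^{-1/\alpha}\}$. Then, for $0<\tau\le\delta'$,*

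$$|\vartheta(t_\star-\tau)-w_-\tau|\le c\tau^p,\qquad|\vartheta(t_\star+\tau)+w_+\tau|\le c\tau^p.\tag{11}$$

*If (8) holds as well, then*

$$\operatorname{dist}(w(y),w(X_\star))\le c\,(f(y)-t_\star)^{1/q}\quad\text{for all }y\in X.\tag{12}$$

*Proof* The function $\vartheta$ is locally Lipschitz. Where it is differentiable, $\vartheta'(t)=\nabla_t\psi(t,y)$ for $y\in\Sigma(t)$, because $\psi(\cdot,y)-\vartheta$ has a minimum at $t$. Hence the positive function $k(t)=\vartheta(t)/(t_\star-t)$ satisfies

$$|(\log k)'(t)|=\Big|\frac1{t-t_+}-\frac1{t-t_\star}\Big|\le2M|t-t_\star|^{\alpha-1}$$

for almost every $t$ with $0<|t-t_\star|\le\delta'$. So $\log k$ has one-sided limits at $t_\star$, and $\log k(t_\star\mp\tau)$ differs from the respective limit by at most $2M\tau^\alpha/\alpha$.

Let $y\in\Sigma(t)$ and $x_\star\in X_\star$. For $t<t_\star$ we have $W(t,y)\le k(t)\le W(t,x_\star)$, and both inequalities are reversed for $t>t_\star$. By (10), such points $y$ accumulate only in $X_\star$ as $t\to t_\star$. The left and right limits of $k$ are therefore $w_-$ and $w_+$. This proves (11).

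For (12), put $\tau=(f(y)-t_\star)^{1/p}$. The cases $\tau=0$ and $\tau>\delta'$ are immediate. Otherwise (8) gives

$$\vartheta(t_\star\mp\tau)\le\psi(t_\star\mp\tau,y)=\pm w(y)\tau+O(\tau^p).$$

With (11), we obtain $w_--c\tau^\alpha\le w(y)\le w_++c\tau^\alpha$. □

## 4 Convex signed metrics

We settle existence first. We then identify the order of Newton's method, for one feasible set and for all feasible sets at once.

### 4.1 Existence

A quasiconvex function is *semistrictly* quasiconvex if $f(x_1)<f(x_2)$ implies $f<f(x_2)$ on the open segment $(x_1,x_2)$.

**Theorem 4** *A continuous quasiconvex function on an arbitrary convex set $C\subset\mathbb R^n$ has a convex signed metric if and only if it is semistrictly quasiconvex.*

*Proof* Let $\psi$ be a convex signed metric. If $f(x_1)<f(x_2)=t$, then $\psi(t,x_1)<0=\psi(t,x_2)$. Convexity gives $\psi(t,\cdot)<0$ on $(x_1,x_2)$, which proves necessity.

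For sufficiency, fix $t$. Let $\mathcal A$ consist of the affine functions $\ell$ with $\ell\le0$ on $S_f(t)$ and $\sup_{z\in C}\ell(z)/(1+\|z\|)=1$. The function $\phi=\sup(\mathcal A\cup\{-1\})$ is convex and finite on $C$, and $\phi\le0$ on $S_f(t)$. If $f(x)>t$, then $x\notin\operatorname{cl}S_f(t)$, so separation and scaling give $\phi(x)>0$.

If $f(x)<t$, choose $r>0$ such that all points of $C$ within distance $r$ of $x$ lie in $S_f(t)$. Given $\ell\in\mathcal A$, take $z\in C$ with $\ell(z)\ge(1+\|z\|)/2$. Then $s=r/\|z-x\|<1$ and $(1-s)\ell(x)+s\ell(z)\le0$. Therefore

$$\ell(x)\le-s\ell(z)\le-\frac r{2(1+\|x\|)},$$

and so $\phi(x)<0$.

Set $\psi(t,x)=\phi(x)$ if $f(x)\ne t$, and $\psi(t,x)=0$ otherwise. Then (1) holds and $\psi(t,\cdot)\ge\phi$. The convexity inequality can thus fail at $x\in(x_1,x_2)$ only if $f(x)=t$, $\phi(x)<0$, and one endpoint, say $x_1$, has $f(x_1)<t$. But then $\phi(x')<0$ for some $x'\in(x,x_2)$, so $f(x')\le t$. Semistrict quasiconvexity on $[x_1,x']$ gives $f(x)<t$, a contradiction. □

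For instance, $\min\{|x|,1\}$ has no convex signed metric on $\mathbb R$.

**Proposition 5** *Under Assumption 1, a smooth convex signed metric exists.*

*Proof* The gradient does not vanish at a minimizer of $f$ over $\operatorname{cl}C$. After a translation we may thus assume that $0\in C'$ and $f(0)<t_1<\min_{\operatorname{cl}C}f$. For $t>f(0)$, let $\gamma_t$ be the gauge of $\{x\in C'\mid f(x)\le t\}$. Choose $\eta\in(0,\frac12)$ such that $x/\rho\in C'$ for all $x\in C$ and $\rho\ge1-2\eta$.

By (5), the map $\rho\mapsto f(x/\rho)$ has negative derivative wherever it exceeds $f(0)$. Hence it takes the value $t$ at most once, and $\gamma_t(x)-1$ has the sign of $f(x)-t$.

If $\gamma_t(x)>1-2\eta$, then $\rho=\gamma_t(x)$ solves $f(x/\rho)=t$. By the implicit function theorem, $\gamma$ has a Lipschitz gradient near $(t,x)$. If $\gamma_t(x)\le1-2\eta$, then $f(x/(1-\eta))<t$, so $\gamma\le1-\eta$ near $(t,x)$. Consequently

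$$\psi(t,x)=\max\{\gamma_{\chi(t)}(x)-1+\eta,\,0\}^2-\eta^2$$

has the required properties, where $\chi:\mathbb R\to(f(0),\infty)$ is any increasing $C^\infty$ function with $\chi(t)=t$ for $t\ge t_1$. □

### 4.2 The order does not depend on the metric

**Theorem 6** *Let Assumption 1 hold, let $X$ be a feasible set, and let $p\in(1,2]$. For any smooth convex signed metric, Newton's method has order $p$ on $X$ if and only if there is $c>0$ with*

$$\operatorname{dist}\big(\nabla f(y),\nabla f(X_\star)\big)^q\le c\,(f(y)-t_\star)\quad\text{for all }y\in X.\tag{13}$$

*When (13) holds, $M$ and $\delta$ can be chosen to depend on $X\subset B$ only through $B$ and $c$.*

*Proof* Write $\Delta=f(y)-t_\star$ for $y\in X$. Every $x_\star\in X_\star$ satisfies $\langle\nabla f(x_\star),y-x_\star\rangle\ge0$. By (7) and smoothness, Lemma 2 applies with $v=w$ and exponent $2$. Thus

$$\|g(y)-g(x_\star)\|\le c\Delta^{1/2}\le c\Delta^{1/q}.$$

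By (9), condition (13) is equivalent to (12). Its necessity now follows from Lemma 3.

Conversely, let $\tau=|t-t_\star|$ be small and $y\in\Sigma(t)$. By (10) and smoothness,

$$\psi(t,y)=w(y)(f(y)-t)+O(\tau^2),\qquad\nabla_t\psi(t,y)=-w(y)+O(\tau).$$

Hence $t_+=f(y)+O(\tau^2)$. For every $x_\star\in X_\star$, the inequality $\psi(t,y)\le\psi(t,x_\star)$ gives

$$w(y)\Delta\le|w(y)-w(x_\star)|\,\tau+c\tau^2.\tag{14}$$

By (12), $\Delta\le c\Delta^{1/q}\tau+c\tau^2$. Young's inequality yields $\Delta\le c\tau^p$, and (4) follows. □

**Remark 1** If $\Sigma$ is Lipschitz in the set-valued sense around $t_\star$, then (14) gives $\Delta\le c\tau^2$. In our setting, the hypothesis of [1, Proposition 5] therefore already implies order two. It follows that no smooth convex signed metric meets this hypothesis when (13) fails for $q=2$.

### 4.3 Uniform convergence and hidden convexity

For $x,z\in B$, abbreviate

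$$\sigma=\langle\nabla f(x),z-x\rangle,\qquad D=f(z)-f(x).$$

Convexity of $f$ would mean $\sigma\le D$. Under Assumption 1, Lemma 1 and Proposition 5 provide $\kappa\ge1$ such that

$$\sigma\le\kappa D\ \text{ if }D\ge0,\qquad\sigma\le D/\kappa\ \text{ if }D\le0.\tag{15}$$

Property (15) is known as tilted convexity [10, 11].

**Theorem 7** *Let Assumption 1 hold and let $p\in(1,2]$. The following are equivalent, where constants may depend on the compact convex set $B\subset C$.*

- (a) *Newton's method has uniform order $p$ for some smooth convex signed metric.*
- (b) *It has uniform order $p$ for every smooth convex signed metric.*
- (c) *On each $B$, we have $\|\nabla f(y)-\nabla f(x)\|^q\le c\,(f(y)-f(x))$ whenever $\langle\nabla f(x),y-x\rangle\ge0$.*
- (d) *On each $B$, we have $\sigma\le D+c|D|^p$.*

*For $p=2$, they are also equivalent to:*

- (e) *On each $B$, the function $e^{\lambda f}$ is convex for some $\lambda>0$.*

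*If $p<2$, or if $f$ is semialgebraic, then "smooth" in* (a) *may be weakened to "admissible".*

*Proof* Theorem 6 gives (c)⇒(b), and Proposition 5 gives (b)⇒(a).

(a)⇒(c). Suppose that $\langle\nabla f(x),y-x\rangle>0$. Then $x$ is the only minimizer of $f$ on $X=[x,y]$. Lemma 3 bounds $|w(y)-w(x)|$ by $c(f(y)-f(x))^{1/q}$. By (7) and (8), Lemma 2 with $v=w$ gives the same bound for $\|g(y)-g(x)\|$. Now apply (9). The case of equality follows by working in a larger set and moving $y$ slightly along $\nabla f(x)$. This argument uses smoothness only through (8) and the $\alpha$-Hölder continuity of $w$ on compact sets.

(d)⇒(c). This is Lemma 2 with $v=1$.

(c)⇒(d). Put $y=z-\sigma\nabla f(x)/\|\nabla f(x)\|^2$, so that $\langle\nabla f(x),y-x\rangle=0$. For small $|\sigma|$ we have $y\in B'$. With $\Delta=f(y)-f(x)\ge0$, Taylor expansion at $y$, condition (c) on $B'$, and Young's inequality give

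$$D\ge\Delta+\sigma-c|\sigma|\Delta^{1/q}-c\sigma^2\ge\sigma-c|\sigma|^p.$$

By boundedness, $D\ge\sigma-c|\sigma|^p$ also holds for the remaining values of $\sigma$. If $\sigma\le D$, there is nothing to prove. Otherwise (15) gives $|\sigma|\le\kappa|D|$, and (d) follows.

(d)⇔(e) for $p=2$. Convexity of $e^{\lambda f}$ on $B$ means that $\sigma\le(e^{\lambda D}-1)/\lambda$, which implies (d). Conversely, assume (d). The quantity $(e^{\lambda D}-1)/\lambda$ is nondecreasing in $\lambda$. For $\lambda=4c$ it is at least $D+cD^2$ on some interval $[-D_0,\infty)$ with $D_0>0$. For $D<-D_0$ and $\lambda\ge\kappa/D_0$, it is at least $-1/\lambda\ge D/\kappa\ge\sigma$. Hence (e) holds for large $\lambda$.

*Admissible metrics, $p<2$.* Applying (11) to singletons gives (8). It remains to show that $w$ is $\alpha$-Hölder on $B$. Let $L$ be a Lipschitz constant of $f$ on $B'$, and choose $K>1$ with $3K^{\alpha-1}\le\frac12$. For $x\in B$, a unit vector $e$, and $0<h\le s_0$, set

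$$x_0=x,\quad x_1=x+\tfrac hKe,\quad x_2=x+he,\quad t=f(x)-2Lh.$$

Write $w_i=w(x_i)$ and $u_i=f(x_i)-t\in[Lh,3Lh]$. Convexity of $\psi(t,\cdot)$ and (8) give

$$w_1u_1\le(1-\tfrac1K)w_0u_0+\tfrac1Kw_2u_2+ch^p.$$

Since $u_1=(1-\frac1K)u_0+\frac1Ku_2+O(h^2)$, we obtain

$$(w_1-w_0)u_1\le\tfrac1K(w_2-w_0)u_2+ch^p.$$

Thus $\mu(h)=h^{-\alpha}\max\{w(x+he)-w(x),0\}$ satisfies $\mu(h/K)\le\frac12\mu(h)+c$. It is bounded on $[s_0/K,s_0]$, and therefore on $(0,s_0]$, uniformly in $x$ and $e$. Exchanging the two points gives Hölder continuity.

*Admissible metrics, $p=2$, semialgebraic $f$.* By the previous case, (c) holds for every $q>2$. Enlarge $B$ to a polytope in $C$. Let $\omega(s)$ be the maximum of $\|\nabla f(y)-\nabla f(x)\|$ over the pairs in (c) with $f(y)-f(x)\le s$. This function is semialgebraic. As $s\downarrow0$, it therefore either vanishes identically or is asymptotic to $cs^r$ for some rational $r$. In the latter case $r\ge1/q$ for all $q>2$. In both cases (c) holds for $q=2$. □

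**Proposition 8** *Let $f$ be a polynomial of degree $d\ge2$ that is quasiconvex on $\mathbb R^n$, and let Assumption 1 hold. Then the conditions of Theorem 7 hold with $p=d/(d-1)$.*

*Proof* We first recall a known fact [12]: if $f$ is constant on a line, it is constant on every parallel line. Indeed, all sufficiently high sublevel sets are closed, convex, and contain the line, so they are invariant along it. Hence $f$ is bounded above on each parallel line, and a quasiconvex univariate polynomial that is bounded above is constant.

Let $V$ be the subspace of these directions. For $x,y$ as in (c), write $y-x=se+v$ with $v\in V$, $s\ge0$, and a unit vector $e\perp V$. The polynomial

$$\pi(r)=f(x+re)-f(x)=\sum_{j=1}^da_jr^j$$

is nonzero. By compactness, $\max_j|a_j|\ge c$ uniformly in $x$ and $e$. By (5) and quasiconvexity, $0\le\pi\le\pi(s)$ on $[0,s]$. Equivalence of norms on polynomials of degree at most $d$ gives

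$$f(y)-f(x)=\pi(s)\ge c\max_j|a_j|s^j\ge cs^d.$$

Since $\|\nabla f(y)-\nabla f(x)\|\le cs$, condition (c) holds with $q=d$. □

## 5 Arbitrary metrics and updates

A higher order becomes possible once all regularity of $\psi$ is given up. The following is an existence result, with no claim about the cost of evaluating $\psi$.

**Theorem 9** *Let Assumption 1 and the conditions of Theorem 7 hold with $p\in(1,2)$. Let $1<\beta<p/(2-p)$, and let $C_0$ be open and convex with $\operatorname{cl}C_0\subset C$. Then $f|_{C_0}$ has a convex signed metric for which the rule $t_+=f(x)$ has uniform order $\beta$.*

*Proof* We may assume $\beta>p$, so that $\beta=(1-\zeta)p/(2-p)$ with $0<\zeta<p-1$. Put $B=\operatorname{cl}C_0$ and $T=[\min_Bf-1,\max_Bf+1]$. For $K\ge1$, define

$$\theta(u)=\operatorname{sgn}(u)|u|^\zeta,\qquad G(u)=\int_0^ue^{K\theta(s)}ds,$$

$$R(u,D)=\frac{G(u+D)-G(u)}{G'(u)}=\int_0^De^{K(\theta(u+s)-\theta(u))}ds.$$

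The quantity $R$ is nondecreasing in $K$. Moreover, $|\theta(u+s)-\theta(u)|\ge\zeta(|u|+|D|)^{\zeta-1}|s|$ for $|s|\le|D|$. For bounded $u$ and $D\neq0$, it follows that

$$R\ge D+c(|u|+|D|)^{\zeta-1}D^2,$$

with $c$ independent of $K$. We claim that, for a sufficiently large $K$,

$$\sigma\le R(u,D)+c|u|^\beta\quad\text{for all }x,z\in B,\ t\in T,\ u=f(x)-t.\tag{16}$$

The case $D=0$ follows from (15). Three cases remain.

- If $0<|D|\le|u|$, then (d) gives $\sigma-R\le c_1|D|^p-c_2|u|^{\zeta-1}D^2$. This is positive only if $|D|^{2-p}\le c|u|^{1-\zeta}$, and then it is at most $c|u|^\beta$.
- If $|u|<|D|\le D_0$, then $\sigma-R\le c_1|D|^p-c_2|D|^{1+\zeta}$. This is nonpositive for a small $D_0$ that is independent of $K$.
- As $K\to\infty$, $R$ tends uniformly to $+\infty$ for $D>D_0$ and to $0$ for $D<-D_0$. In the first case $\sigma$ is bounded, and in the second $\sigma\le-D_0/\kappa$.

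This proves (16); fix such a $K$. For each $x\in B$, the affine function $z\mapsto G(u)+G'(u)(\sigma-c|u|^\beta)$ is then a minorant of $G(f-t)$ on $B$. For $t\in T$, let $\psi(t,\cdot)$ be the supremum of all affine minorants of $G(f-t)$ on $B$. We obtain

$$G(u)-c|u|^\beta\le\psi(t,x)\le G(u),\qquad u=f(x)-t.$$

This gives (1) for $u\le0$ and for small $u>0$. For larger $u$, positivity follows from convexity along a segment from a point of $S_f(t)\cap B$ to $x$. If no such point exists, it follows from the constant minorant $\min_BG(f-t)>0$. For $t\notin T$, take the appropriate constant $\pm1$.

Finally, let $y\in\Sigma(t)$, $x_\star\in X_\star$, and $u_\star=t_\star-t$, with $\tau=|u_\star|\in(0,1]$. On $[x_\star,y]$ we have $\psi(t,\cdot)\le G(u_\star)$. Hence $u-u_\star\le c|u|^\beta$ for all $u\in[u_\star,f(y)-t]$. For small $\tau$ this inequality fails at $u=2\tau$. So $|f(y)-t|\le2\tau$, and $f(y)-t_\star\le c\tau^\beta$. □

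The matching obstruction needs only a Taylor expansion. From now on we work in the plane, and $x,y$ denote scalar coordinates.

**Theorem 10** *Let $f$ be continuous and quasiconvex on an open convex neighbourhood of $0\in\mathbb R^2$. Suppose that, for some $\varepsilon>0$ and $d\ge4$,*

$$f(x,y)=y+\varepsilon xy+O(|x|^d+x^2|y|+y^2)\tag{17}$$

*near the origin. Then no convex signed metric and one-step rule have uniform order $d/(d-2)$.*

*Proof* Suppose that $\psi$ and $\Phi$ do. Put $\phi=\psi(0,\cdot)$ and $H(r)=\phi(0,r)$. The function $H$ is convex, vanishes at $0$, and is negative just left of $0$. Its right derivative $a=H'_+(0)$ is therefore positive.

Write $[x;r]$ for the point $(x,r(1-\varepsilon x))$. The coordinate $r$ is linear-fractional, hence monotone on segments. For small $L>0$, let $\tau=L^{d-2}$ and consider the trapezoid

$$\Omega=\{[x;r]\mid|x|\le2L,\ \tau/2\le r\le3\tau\}.$$

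Since $\tau L^2=L^d$ and $\tau^2\le L^d$, expansion (17) gives $f=r+O(L^d)$ on $\Omega$.

Let $z$ minimize $\phi$ on a segment $X\subset\Omega$. At $t=0$, the point $z$ solves the subproblems for both $X$ and $\{z\}$. Both optimal values lie in $(0,4\tau]$. By (4), $\Phi(0,z)$ is within $O(\tau^{d/(d-2)})=O(L^d)$ of both $\min_Xf$ and $f(z)$. Consequently

$$r(z)\le\min_Xr+E,\qquad E=c_0L^d,\tag{18}$$

where $c_0>0$ is independent of $L$ and $X$.

For $r\in[\frac34\tau,\frac52\tau]$, consider the segment that starts at $[0;r+3E]$ and has midpoint $[\pm L;r]$. It ends at $[\pm2L;\,r-3E/(1\mp2\varepsilon L)]$. For small $L$ it lies in $\Omega$, and the second coordinate of its endpoint is below $r-2E$. By (18), a minimizer of $\phi$ on the segment lies beyond the midpoint. Convexity gives

$$\phi([\pm L;r])\le H(r+3E).\tag{19}$$

Put $h=4E/(\varepsilon L)$, which is $o(\tau)$. For $r\in[\tau,2\tau]$, the midpoint of $[L;r-h-3E]$ and $[-L;r+h-3E]$ is $(0,r+E)$. By convexity and (19),

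$$H(r-h)+H(r+h)\ge2H(r+E)\ge2H(r)+2aE.$$

Sum this over $r=\tau+jh$ for the integers $0\le j\le\tau/h$. The second differences telescope to at most $h(H'_+(3\tau)-a)$. Hence

$$H'_+(3\tau)-a\ge\frac{2aE\tau}{h^2}=\frac{a\varepsilon^2}{8c_0}.$$

As $L\to0$, this contradicts the right continuity of $H'_+$. □

## 6 Examples

We verify quasiconvexity by the following test. Suppose that, on every line, each critical point of $f$ is a strict local minimum along that line. Then $f$ has no interior maximum on any segment, so it is strictly quasiconvex.

*Extremal polynomials.* Both exponents obtained above are sharp.

**Theorem 11** *Let $d\ge4$ be even.*

1. *Let $f$ be a polynomial of degree $d$ that is quasiconvex on $\mathbb R^n$. Let $C$ be bounded, open and convex, with no critical point of $f$ in its closure. Then Newton's method has uniform order $d/(d-1)$ for every smooth convex signed metric. Every uniform order in $(1,d/(d-2))$ is achieved by some convex signed metric and one-step rule.*
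2. *There are such an $f$ and $C$ in the plane, and a segment $X\subset C$, with the following properties. No smooth convex signed metric gives Newton's method an order above $d/(d-1)$ on $X$. No admissible one gives it a uniform order above $d/(d-1)$. No convex signed metric and one-step rule have uniform order $d/(d-2)$.*

*Proof* Part 1 follows from Proposition 8 and from Theorem 9, the latter applied on a slightly larger domain.

For part 2, write $d=2k$ and $r^2=x^2+y^2$, and let

$$f(x,y)=yQ(x)+y^2+r^{2k}+\tfrac1{14}x^2y^2,\qquad Q(x)=\sum_{j=0}^k(\varepsilon x)^j.$$

We show that $f$ is quasiconvex on $\mathbb R^2$ for small $\varepsilon\in(0,1]$. Constants in this verification are independent of $\varepsilon$.

We use $8|xyuv|\le y^2u^2+16x^2v^2$ and $x^2\le1+r^{2k-2}$. They show that the Hessian form of $f-yQ$ in direction $(u,v)$ is at least

$$2v^2+2kr^{2k-2}(u^2+v^2)+\tfrac1{14}y^2u^2-x^2v^2\ \ge\ r^{2k-2}(u^2+v^2)+\tfrac1{14}y^2u^2.\tag{20}$$

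Fix $\rho\in(0,\frac12)$ such that $Q\ge\frac12$ and $f_y\ge\frac12$ for $r\le\rho$. The Hessian of $yQ$ has norm $O(\varepsilon(1+r)^{k-1})$. For small $\varepsilon$, the Hessian of $f$ is thus positive definite on $r\ge\rho$.

For $0<r\le\rho$, put $A=y^2+r^{2k-2}$. Then $f_x=yQ'+O(A)$ and $f_y=Q+O(|y|)$. The direction $(1,v)$ orthogonal to $\nabla f$ therefore has $v=-yQ'/Q+O(A)$. In this direction the Hessian form of $yQ$ equals

$$yQ''+2Q'v=-yQ^2(1/Q)''+O(\varepsilon A).$$

From $1/Q=(1-\varepsilon x)/(1-(\varepsilon x)^{k+1})$ we get $(1/Q)''=O(\varepsilon|x|^{k-1})$. Since $|y||x|^{k-1}\le A$, the whole expression is $O(\varepsilon A)$. The contribution (20) is at least $A/14$, so the second derivative of $f$ in this direction is positive for small $\varepsilon$.

At the origin, the only critical direction is the $x$-axis, on which $f=x^d$. The test therefore applies.

Fix such an $\varepsilon$. Let $C$ be the open disc of radius $\rho/2$, and let $X=[-\rho/4,\rho/4]\times\{0\}$. Then $X_\star=\{0\}$, $f(x,0)=x^d$, and

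$$\|\nabla f(x,0)-\nabla f(0,0)\|\sim\varepsilon|x|\quad\text{as }x\to0.$$

So (13) and condition (c) fail for $q<d$. Theorems 6 and 7 give the first two claims. The third follows from Theorem 10, since $f$ satisfies (17). □

*A generalized cone problem.* The ratio $f=y/x$ is the objective of a generalized cone problem [1, Sect. 2.1] with cone $\mathbb R_{\ge0}$. Take a bounded open convex set $C$ whose closure lies in $\{x>0\}$. Each level set is a segment along which $\nabla f$ varies, so condition (c) fails for every $q$. By Theorem 7, no admissible convex signed metric gives Newton's method any uniform order $p>1$.

*An unconstrained minimizer.* At a critical point, even the nondegeneracy $\nabla_t\psi\ne0$ required in [1] can be impossible.

**Proposition 12** *The polynomial $f=2x^8+17x^4y^2+2y^4$ is strictly quasiconvex and has a smooth convex signed metric on the open unit disc. For every such metric, $\nabla_t\psi(0,0)=0$. Moreover, on any feasible set containing the origin, there is no $\rho<\frac12$ for which the Newton step satisfies $|t_+|\le\rho|t|$ for all $t<0$ near $t_\star=0$.*

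*Proof* With $a=x^4$ and $b=y^2$, direct expansion gives

$$f_{xx}f_y^2-2f_{xy}f_xf_y+f_{yy}f_x^2=16x^2\big(544a^4+3852a^3b-9843a^2b^2+5072ab^3+816b^4\big).$$

This is positive for $x\neq0$, because $544a^4+816b^4\ge1300a^2b^2$ and $3852a^3b+5072ab^3\ge8800a^2b^2$. At $(0,y)$ with $y\neq0$, the critical direction is horizontal and gives a strict minimum. The origin is the strict global minimum. So the test applies. However, $f$ is not convex, since its Hessian determinant at $(1,1)$ is $316\cdot58-136^2<0$.

For $t>0$, the gauge of $\{f\le t\}$ is $\gamma_t(x,y)=\gamma_1(t^{-1/8}x,t^{-1/4}y)$, and $\gamma_1^2$ has a Lipschitz gradient. On the unit disc, $\|z\|^8\le4f(z)$. Hence

$$\max\{\|z\|^8-4t,0\}^2+e^{-1/t}(\gamma_t(z)^2-1),$$

with the second term read as $0$ for $t\le0$, is a smooth convex signed metric.

Now let $\psi$ be any smooth convex signed metric. The factorization (6) remains valid. As $s\downarrow0$, the convex functions

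$$s^{-8}\psi\big(0,(sx,s^2y)\big)=W\big(0,(sx,s^2y)\big)f(x,y)$$

converge pointwise on $\mathbb R^2$ to $w(0)f$. Since $w(0)\ge0$ and $f$ is not convex, $\nabla_t\psi(0,0)=-w(0)=0$. Thus $0<\vartheta(t)\le\psi(t,0)\le ct^2$ for small $t<0$.

Suppose that $|t_+|\le\rho|t|$ for all such $t$, with $\rho<1$. As in Lemma 3,

$$|(\log\vartheta)'(t)|=\frac1{|t-t_+|}\le\frac1{(1-\rho)|t|}$$

almost everywhere. Integration gives $\vartheta(t)\ge c|t|^{1/(1-\rho)}$, which forces $\rho\ge\frac12$. □

For this polynomial, no smooth convex signed metric gives the Newton step a guaranteed contraction factor better than that of bisection.

## References

1. Cunis, T.: Decomposed quasiconvex optimization with application to generalized cone problems. Optim. Lett. **19**, 267–284 (2025)
2. Dinkelbach, W.: On nonlinear fractional programming. Manag. Sci. **13**, 492–498 (1967)
3. Borde, J., Crouzeix, J.-P.: Convergence of a Dinkelbach-type algorithm in generalized fractional programming. Z. Oper. Res. **31**, A31–A54 (1987)
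4. Chen, H., Zheng, C., Xia, Y.: Accelerated Dinkelbach method. arXiv:2510.26257 (2025)
5. Fenchel, W.: Convex Cones, Sets, and Functions. Lecture notes, Princeton University (1953)
6. Schaible, S., Zang, I.: On the convexifiability of pseudoconvex $C^2$-functions. Math. Program. **19**, 289–299 (1980)
7. Connell, C., Rasmusen, E.B.: Concavifying the quasiconcave. J. Convex Anal. **24**, 1239–1262 (2017)
8. Avriel, M.: $r$-convex functions. Math. Program. **2**, 309–323 (1972)
9. Nesterov, Y.: Introductory Lectures on Convex Optimization. Kluwer, Boston (2004)
10. Martínez-Rubio, D.: Global Riemannian acceleration in hyperbolic and spherical spaces. In: Algorithmic Learning Theory (2022)
11. Pedramfar, M., Khanna, R., Quinn, C.J., Aggarwal, V.: Tilted convexity and an exact offline–online separation. arXiv:2611.03472 (2026)
12. Bank, B., Mandel, R.: Parametric Integer Optimization. Akademie-Verlag, Berlin (1988)
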